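# Exact Termination of DR-DAQP Is Undecidable Without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** `DR-DAQP` solves strongly monotone affine variational inequalities (AVIs) by running Douglas–Rachford iterations and solving a linear system whenever the active set repeats. It is known to terminate with the exact solution under linear independence of the active constraints and strict complementarity. We show that the second assumption cannot be dropped, and that no decidable condition characterizes termination in its absence. For every $\varepsilon>0$ and every recursively enumerable set, we construct a rational matrix $H$ with $\|H-I\|\le\varepsilon$ and a one-parameter family of bound-constrained AVIs with this matrix. Run in exact arithmetic with its recommended tuning, the algorithm terminates precisely for the parameters in the given set. Some asymmetry is necessary: for symmetric $H$ and a warm-started QP solver, the algorithm terminates without either assumption.

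## I. Introduction

Affine variational inequalities describe equilibria of linear-quadratic games with polyhedral constraints [2]. They extend quadratic programs (QPs) by allowing an asymmetric matrix. Splitting methods generally solve them only in the limit. To obtain exact solutions, the solver `DR-DAQP` of Arnström, Benenati and Belgioioso [1] monitors the active sets of its Douglas–Rachford (DR) subproblems. When they stop changing, it solves the corresponding Karush–Kuhn–Tucker (KKT) system.

Finite termination is proved in [1, Thm. 2] under the linear independence constraint qualification (LICQ) and strict complementarity. We ask how far these assumptions can be weakened. One might expect to remove both, since near the solution every active set returned by the QP solver yields the exact answer. The difficulty is that the algorithm tries an active set only after seeing it repeat.

### Related work on active-set identification

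Finite identification under nondegeneracy is classical [3] and holds for DR splitting [4]. Without nondegeneracy, Fadili, Malick and Peyré [5] confine the iterates to a range of strata. Díaz, Izquierdo Lehmann, Lu and Yang [6] bound the time that primal-dual methods need to identify the inactive and the strongly active constraints of a convex program. These results leave the weakly active constraints undetermined.

Conditions for finitely or infinitely many switches in conewise linear systems appear in [7], [8]. Langlois, Onwunta and Darbon [9, Prop. B.3] show that a continuous-time trajectory for convex QPs has finitely many breakpoints. Our result for symmetric matrices is a discrete-time relative of theirs.

Undecidability is known for saturated linear systems [10], [11] and for other rectified models [12]. In those works the dynamics can be designed freely. Here the dynamics is the DR iteration, the matrix is nearly the identity, and the step parameter is determined by the matrix. We borrow clocked simulation from [13], uncomputation from [14], reversible counter machines from [16], and a Gram factorization from the theory of completely positive maps [17].

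### Contributions

1. We construct AVIs that satisfy LICQ, with $H$ arbitrarily close to $I$, on which the active set changes at every iteration forever. Hence [1, Thm. 2] fails without strict complementarity.
2. We show that exact termination is undecidable for a fixed such matrix with simple bounds, and that the terminating runs admit no computable iteration bound (Theorem 1 and Corollary 1).
3. As a complement, we show that the asymmetry cannot be reduced to zero. For symmetric $H$ and warm-started QP solves, neither assumption is needed (Theorem 2).

## II. Problem Formulation

### A. Affine variational inequalities

Let $\mathcal X=\{x\in\mathbb R^n: Ax\le b\}$ be nonempty, with $A\in\mathbb R^{m\times n}$. We seek $x^*\in\mathcal X$ such that

$$(Hx^*+f)^\top(y-x^*)\ge0\qquad\forall y\in\mathcal X.\tag{1}$$

**Assumption 1.** The matrix $H_s:=\tfrac12(H+H^\top)$ is positive definite.

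This assumption holds throughout, so $x^*$ exists and is unique [2]. LICQ means that the rows of $A$ active at $x^*$ are linearly independent. Strict complementarity means that their multipliers are positive. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $t^+=\max(t,0)$ componentwise.

### B. Active-set structure

For $\rho>0$, put $\tilde H=\rho I+H_s$ and

$$y(z)=\arg\min_{Ax\le b}\ \tfrac12x^\top\tilde Hx+\big(f+(H-\tilde H)z\big)^\top x.\tag{2}$$

An index set $\mathcal A$ is a *working set of $z$* if $A_{\mathcal A}$ has independent rows, $A_{\mathcal A}y(z)=b_{\mathcal A}$, and (2) has an optimal multiplier supported on $\mathcal A$. Every $z$ has a working set, by Carathéodory's theorem. The associated KKT system of the AVI is

$$Hx+A_{\mathcal A}^\top\lambda_{\mathcal A}=-f,\qquad A_{\mathcal A}x=b_{\mathcal A}.\tag{3}$$

It is nonsingular under Assumption 1. We say that $\mathcal A$ *succeeds* if the solution of (3) satisfies $Ax\le b$ and $\lambda_{\mathcal A}\ge0$. In that case $x=x^*$.

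## III. Termination of `DR-DAQP`

### A. The algorithm

Fix a window $K\ge1$. Iteration $k$ of [1, Alg. 2 and Remark 2] has three steps.

1. **QP solve.** Compute $y_k=y(z_k)$ and a working set $\mathcal A_k$ of $z_k$.
2. **Stabilization test.** If $\mathcal A_k=\dots=\mathcal A_{k-K}$, solve (3), and *terminate* if $\mathcal A_k$ succeeds. If it does not, solve (2) at the point obtained from (3) and overwrite $\mathcal A_k$. The new pair replaces $(z_k,y_k)$ if its residual is smaller than those of all previously accepted pairs.
3. **DR update.** Set
$$z_{k+1}=z_k+(\rho I+H)^{-1}\big(\rho I+\tfrac12H_s\big)(y_k-z_k).\tag{4}$$

The experiments in [1] use $\rho=\|H\|_F$ and $K=5$. As in the analysis there, we assume exact arithmetic, and termination always refers to Step 2. By [1, Thm. 1], a run that does not terminate satisfies $z_k\to x^*$.

### B. Termination analysis

All proofs are in the appendix. We begin with a standard identification property, in the spirit of [5], [6].

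**Lemma 1.** For all $z$ in a neighborhood of $x^*$, every working set of $z$ succeeds.

Thus only the stabilization test can prevent termination. Our main result shows that the test can encode an arbitrary computation.

**Theorem 1 (Universality).** Let $\varepsilon>0$ and let $\mathcal E\subseteq\{1,2,\dots\}$ be recursively enumerable. There are integers $m\le n$, a matrix $H\in\mathbb Q^{n\times n}$ and vectors $x^\circ,x'\in\mathbb Q^n$ with the following properties. The matrix satisfies Assumption 1, $\|H-I\|\le\varepsilon$, and $\|H\|_F\in\mathbb N$. For each integer $j\ge1$, the AVI with

$$A=[\,I_m\ \ 0\,],\qquad f=-H(x^\circ+jx'),\qquad b=A(x^\circ+jx')\tag{5}$$

satisfies LICQ. Run `DR-DAQP` on it from $z_0=0$, with $\rho=\|H\|_F$, any window $K$, and any choice of working sets.

- If $j\in\mathcal E$, the algorithm terminates.
- If $j\notin\mathcal E$, then $\mathcal A_k\ne\mathcal A_{k-1}$ for all $k\ge1$, and the algorithm never terminates.

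**Corollary 1 (Undecidability).** For every $\varepsilon>0$ there is a family (5), with $\|H-I\|\le\varepsilon$, on which termination of these runs is undecidable. For any computable choice of working sets, no computable function of $j$ bounds the length of the terminating runs.

Call the QP solver *warm-started* if it returns its previous working set whenever that set is a working set of the new point.

**Theorem 2 (Symmetric case).** If $H$ is symmetric positive definite and the QP solver is warm-started, then `DR-DAQP` terminates for every nonempty polyhedron and all $f$, $z_0$, $\rho>0$ and $K$.

**Remark 1 (Scope).** The instances (5) are large, and all their constraints are weakly active at the solution. They are easy to solve, and a tolerance-based stopping rule is unaffected. What is undecidable is the exact stopping rule of this algorithm.

**Remark 2 (A remedy).** Suppose that we also check whether $\mathcal A_k$ succeeds at $k=1,2,4,\dots$, regardless of the test and without changing the iterates. By Lemma 1 and convergence, this variant terminates under Assumption 1 alone.

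## IV. Construction of the Hard Instances

We pass through a network of $m$ nodes with state $(s,p,r)\in(\mathbb R^m)^3$ and weight matrix $W$:

$$
\begin{aligned}
s_{k+1}&=\varphi(s_k)+u_k, & u_k&=(1-\beta)p_k-\gamma(\nu-\beta)r_k+(1-\gamma)w_k,\\
p_{k+1}&=p_k+w_k, & r_{k+1}&=\nu r_k+w_k,\qquad w_k=Ws_k^+ .
\end{aligned}\tag{6}
$$

Here $\varphi$ acts componentwise, with $\varphi(t)=at$ for $t\ge0$ and $\varphi(t)=\mu t$ for $t\le0$. We call $w$ the *input*, $u$ the *drive* and $s^+$ the *output*. Note that

$$u_k=(p_{k+1}-\gamma r_{k+1})-\beta(p_k-\gamma r_k).$$

The parameters will be rational and satisfy

$$0<a<\tfrac12<\beta<\tfrac35<\nu<\mu\le1-\delta,\qquad0<\gamma<1.\tag{7}$$

The first lemma says that the DR iteration reproduces the signs of any weakly coupled network.

**Lemma 2 (Realization).** Let $\varepsilon\in(0,\tfrac12)$ be rational. There is a rational $c_0>0$ such that, for every large integer $\rho$, some rational parameters satisfy (7) with $\delta=c_0/\rho$ and have the following property.

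For every $m$ and every $W\in\mathbb Q^{m\times m}$ with $\|W\|\le\delta$, there are $H\in\mathbb Q^{64m\times64m}$ and $A\in\mathbb Q^{m\times64m}$ with $\|H-I\|\le\varepsilon$ and $AA^\top=I$, and a rational linear map $(s_0,p_0,r_0)\mapsto x^*$. Let $z_k$ be the plain DR iterates (2), (4) for $f=-Hx^*$, $b=Ax^*$ and $z_0=0$. Then every working set $\mathcal A$ of $z_k$ satisfies

$$\{i:s_{k,i}>0\}\subseteq\mathcal A\subseteq\{i:s_{k,i}\ge0\}.$$

The second lemma says that weakly coupled networks can compute.

**Lemma 3 (Simulation).** Let $\mathcal E$ be recursively enumerable. For every small rational $\delta>0$ and all rational parameters satisfying (7), there is a network with $m=O(\delta^{-3/2})$ nodes and rational $W$ with $\|W\|\le\delta$. It has rational initial states, affine in the integer $j\ge1$, such that:

- If $j\notin\mathcal E$, then for every $k\ge1$ some node has $s_{k-1,i}<0<s_{k,i}$.
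- If $j\in\mathcal E$, then every node eventually has a constant nonzero sign.

The threshold for $\delta$ and the implied constant depend only on $\mathcal E$.

The obstacle in Lemma 3 is the term $\varphi(s_k)$. A node never completely forgets its past, and the resulting errors would accumulate in a counter. We therefore use pairs of nodes with identical pasts. One node of each pair receives an extra pulse, shaped so that the pair coincides again afterwards on either branch of $\varphi$.

The bound on $m$ gives $m=o(\rho^2)$. This is what allows the tuning $\rho=\|H\|_F$.

## V. Conclusion

Without strict complementarity, warm-started `DR-DAQP` always terminates on symmetric problems, while its exact termination is undecidable arbitrarily close to the identity matrix. No good conditioning, no positive bound on the asymmetry and no fixed window restores the guarantee of [1]. Occasional unconditional KKT solves do. We have not determined how few weakly active constraints suffice for non-termination or for undecidability.

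## VI. Appendix

Auxiliary notation is local to each proof.

### a) Proof of Lemma 1

Let $A_{\mathcal A}$ have independent rows, and let $\mathcal P_{\mathcal A}$ be the set of points with working set $\mathcal A$. The solution and multiplier of (2), with its constraints replaced by $A_{\mathcal A}x=b_{\mathcal A}$, are affine in $z$. Hence $\mathcal P_{\mathcal A}$ is a closed polyhedron.

A small neighborhood of $x^*$ meets only those $\mathcal P_{\mathcal A}$ that contain $x^*$. We have $y(x^*)=x^*$, and at this point the KKT conditions of (2) are those of (1). So $x^*\in\mathcal P_{\mathcal A}$ implies that $\mathcal A$ succeeds. ∎

### b) Proof of Lemma 2

Put $\theta=1/\rho$, $\sigma=\varepsilon/2$ and $\langle Y,Z\rangle=\operatorname{tr}(Y^\top Z)$. All limits refer to $\theta\to0$ and are independent of $m$ and $W$.

**Step 1: a normal form.** For a matrix $H$, define

$$T=I+\theta H_s,\quad S=\theta(H-H_s),\quad D=\tfrac12(I+T^{-1}),\quad G=DH(I+\theta H)^{-1}.$$

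Let $f=-Hx^*$, $b=Ax^*$, $\bar z_k=z_k-x^*$ and $\xi_k=T^{-1}(I-S)\bar z_k$. If $\lambda_k$ is the multiplier of (2), stationarity gives

$$y_k-x^*=\xi_k-\theta T^{-1}A^\top\lambda_k.\tag{8}$$

The update (4) reads $(T+S)(\bar z_{k+1}-\bar z_k)=\tfrac12(I+T)(y_k-z_k)$. With (8), this becomes

$$(T+S)(2\bar z_{k+1}-\bar z_k)=\xi_k-2\theta DA^\top\lambda_k.$$

Since $T^{-1}(I-S)(T+S)^{-1}=I-2\theta G$, we obtain

$$\xi_{k+1}=(I-\theta G)\xi_k-\theta(I-2\theta G)DA^\top\lambda_k.\tag{9}$$

**Step 2: a $4\times4$ matrix.** Let

$$P=\begin{pmatrix}1&1\\0&0\end{pmatrix}=P^2,\qquad B^\circ=(I-\sigma P)\oplus(I+\sigma P).$$

We claim that there are rational block-diagonal matrices $B\to B^\circ$ such that, for $H=B$, both blocks of $G$ have the eigenvalue $1$.

Consider one block, and call it $B$ for the moment. At $\theta=0$ we have $G=B$, and $1$ is a simple eigenvalue. By the intermediate value theorem, rescaling the block by a real factor tending to $1$ retains this eigenvalue for small $\theta$. Write an eigenvector as $(I+\theta B)v$, and put $v'=Bv$ and $v''=2v+(2\theta-1)v'$. The eigenvalue equation is equivalent to

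$$Bv=v',\qquad\theta B_sv''=v'-v''.$$

The vectors $v,v''$ are independent. Otherwise $v$ would be an eigenvector of both $B$ and $B_s$, and so of the nonzero $2\times2$ skew matrix $B-B_s$.

For independent $v,v''$, the four displayed linear equations determine $B$. Indeed, $Bv=0$ and $B_sv''=0$ give $v^\top B_sv=0$, hence $B_s=0$, and then $B=0$. Replacing $v,v'$ by nearby rational vectors and solving for $B$ proves the claim.

From now on $T,D,G$ are computed from the $4\times4$ matrix $B$. The matrix $G$ is diagonalizable, with eigenvalues

$$g_0=1,\qquad g_1\to1-\sigma,\qquad g_2\to1+\sigma.$$

They are rational, as the traces of the blocks are. The spectral projectors $\Pi_0,\Pi_1,\Pi_2$ are rational, with $\Pi_1\to P\oplus0$ and $\Pi_2\to0\oplus P$. Put $R_l=\Pi_lD$ and $U=B_sT^{-1}$. Then $U$ is symmetric and $T^{-1}=I-\theta U$.

**Step 3: the constraints.** Since $I,P,P^\top$ are independent, so are the limits of $I,U,R_1,R_1^\top,R_2^\top$. Thus the least-norm solution $E$ of

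$$\langle E,I\rangle=\langle E,U\rangle=\langle E,R_1^\top\rangle=\langle E,R_2^\top\rangle=0,\qquad\langle E,R_1\rangle=1\tag{10}$$

exists, is rational, and converges. Put $c_l=\langle E,R_l\rangle$ for $l=1,2$. Then $c_1=1$, and the limit of $\langle E,U\rangle=0$ gives $c_2\to1$.

The matrix $\Gamma_0=\left(\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right)$ is positive definite and satisfies $\langle\Gamma_0,P\rangle=0$. Let $\Gamma$ be the symmetric matrix nearest to $(\Gamma_0\oplus\Gamma_0)/6$ with

$$\langle\Gamma,I\rangle=1,\qquad\langle\Gamma,R_1\rangle=\langle\Gamma,R_2\rangle=0.$$

These three conditions remain independent in the limit. Hence $\Gamma$ is rational and tends to $(\Gamma_0\oplus\Gamma_0)/6$, and $\langle\Gamma,U\rangle\to1$.

There is therefore a constant $\delta_0>0$ such that, for small $\theta$,

$$\mathcal G=\Gamma\otimes I_m+E\otimes V+E^\top\otimes V^\top\succ0$$

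for every $V\in\mathbb Q^{m\times m}$ with $\|V\|\le\delta_0$. An $LDL^\top$ factorization and Lagrange's four-square theorem give $\mathcal G=ZZ^\top$ with $Z\in\mathbb Q^{4m\times16m}$. Let $A_1,\dots,A_4$ be the block rows of $Z$, and set

$$H=B\otimes I_{16m},\qquad A=[A_1\ A_2\ A_3\ A_4].$$

Then $\|H-I\|\to\sqrt2\,\sigma<\varepsilon$. For every $4\times4$ matrix $Y$,

$$A(Y\otimes I)A^\top=\langle\Gamma,Y\rangle I+\langle E,Y\rangle V+\langle E,Y^\top\rangle V^\top.$$

We omit "$\otimes I$" below. With $\kappa=1-\theta\langle\Gamma,U\rangle=1-\theta+o(\theta)$, we get

$$AA^\top=I,\quad AT^{-1}A^\top=\kappa I,\quad ADA^\top=\tfrac{1+\kappa}2I,\quad AR_lA^\top=c_lV\ \ (l=1,2).\tag{11}$$

**Step 4: the network.** Put $t_k=A\xi_k$. By (8) and (11), the slack in (2) is $\kappa\theta\lambda_k-t_k$. Complementarity gives $\kappa\theta\lambda_k=t_k^+$. So an index with $t_{k,i}>0$ lies in every working set, and an index with $t_{k,i}<0$ lies in none.

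Put $\alpha_l=1-\theta g_l$ and $t_k^l=A\Pi_l\xi_k$. By (9),

$$t^l_{k+1}=\alpha_lt^l_k-(2\alpha_l-1)\kappa^{-1}AR_lA^\top t_k^+\qquad(l=0,1,2).$$

For $l=1,2$, write $t^l=-(2\alpha_l-1)\kappa^{-1}c_l\tau^l$. Then $\tau^l_{k+1}=\alpha_l\tau^l_k+Vt_k^+$. Summing the three equations and using $R_0+R_1+R_2=D$ yields

$$t_{k+1}=\alpha_0t_k-(\alpha_0-\tfrac12)(1+\kappa^{-1})t_k^+-\frac2\kappa\sum_{l=1}^2(\alpha_l-\alpha_0)c_l\big(\tau^l_{k+1}-\tfrac12\tau^l_k\big).$$

Let $\chi=-2(\alpha_1-\alpha_0)/\kappa$. Then $(s_k,p_k,r_k)=\alpha_1^{-k}(t_k,\chi\tau^1_k,\chi\tau^2_k)$ satisfies (6) with $W=\chi V/\alpha_1$ and

$$\mu=\frac{\alpha_0}{\alpha_1},\quad\nu=\frac{\alpha_2}{\alpha_1},\quad\beta=\frac1{2\alpha_1},\quad a=\frac{\frac12-(\alpha_0-\frac12)/\kappa}{\alpha_1},\quad\gamma=\frac{(g_2-1)c_2}{1-g_1}.$$

Each $A\Pi_l$ has full row rank. Indeed, if $\eta^\top A\Pi_l=0$ and $v$ is a nonzero column of $\Pi_l$, then $Z^\top(v\otimes\eta)=0$, so $\eta=0$. We can therefore prescribe $t_0^0,t_0^1,t_0^2$ independently by choosing the components $\Pi_l\xi_0$. The map to $x^*=-(I-S)^{-1}T\xi_0$ can be taken rational and linear.

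**Step 5: the inequalities (7).** We have $\nu<\mu$, $\nu\to1$, $\beta>\frac12$, $\beta\to\frac12$, $\gamma\to1$, and

$$a=\tfrac12\theta+o(\theta),\qquad1-\mu=\sigma\theta+o(\theta),\qquad|\chi|=2\sigma\theta+o(\theta).$$

It remains to show that $\gamma<1$. By (10), $\langle E,D\rangle=0$ and $\langle E,(GD)^\top\rangle=0$. Hence

$$(1-g_1)(1-\gamma)=-\langle E,(G-I)D\rangle=-\langle E,GD+(GD)^\top\rangle.$$

Expanding $GD=B-\theta B^2-\frac\theta2(B_sB+BB_s)+O(\theta^2)$ gives

$$GD+(GD)^\top=2U-\theta\big(B^2+(B^2)^\top\big)+O(\theta^2).$$

In the limit, $B^2=2B-I+\sigma^2(\Pi_1+\Pi_2)$ and $B_s=U$. By (10), it follows that $(1-g_1)(1-\gamma)=2\sigma^2\theta+o(\theta)>0$.

Any positive rational $c_0<\min(\sigma,2\sigma\delta_0)$ now proves the lemma. ∎

### c) Proof of Lemma 3

Let $N$ be the least odd integer with $N\ge\delta^{-3/2}$, and let $L=15N$. Write $\varrho(W)$ for the spectral radius of the entrywise absolute value of $W$.

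**Step 1: three properties of the network.**

*(F1) Positivity.* The drive is $u_k=\sum_{l\le k}h_{k-l}w_l$ plus a bounded term, which vanishes if $p_0=r_0=0$. Here $h_0=1-\gamma$ and $h_t=1-\beta-\gamma(\nu-\beta)\nu^{t-1}$ for $t\ge1$. All these coefficients are positive by (7). The transfer function is

$$h(\zeta)=(\zeta-\beta)\Big(\frac1{\zeta-1}-\frac\gamma{\zeta-\nu}\Big).$$

*(F2) Periodic drives.* Every $L$-periodic drive is produced by a unique $L$-periodic triple $(w,p,r)$, through a rational linear map. Indeed, a periodic $p$ determines $w$ and $r$, and $p\mapsto u$ is circulant with symbol $(\zeta-1)h(\zeta)$. This symbol equals $1-\beta$ at $\zeta=1$ and has only real zeros. As $L$ is odd, it vanishes at no $L$-th root of unity. A constant drive requires $w=0$. For $\zeta^L=1\ne\zeta$, the drive $\zeta^k$ requires $w_k=\zeta^k/h(\zeta)$.

*(F3) Scaling.* Multiplying the state by a positive diagonal matrix $\Lambda$ preserves all signs and replaces $W$ by $\Lambda W\Lambda^{-1}$. If $\varrho(W)<\eta$, a rational $\Lambda$ makes either the maximum absolute row sum or the spectral norm less than $\eta$. To see this, dominate $|W|$ by a positive matrix of spectral radius below $\eta$, with right and left Perron vectors $v,v'$. Then take $\Lambda_{ii}$ close to $1/v_i$ or to $\sqrt{v_i'/v_i}$, respectively.

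**Step 2: a clock.** We first allow real weights. Let $\zeta=e^{2\pi\mathrm i/L}$, and prescribe for three nodes the positive trajectories

$$2,\qquad2+\operatorname{Re}\zeta^k,\qquad2+\operatorname{Im}\zeta^k.$$

By (F2), the inputs they require are $0$ and the real and imaginary parts of $(\zeta-a)\zeta^k/h(\zeta)$. These are linear combinations of the three outputs. The weights are $O(1/L)$, because $|h(\zeta)|\ge\frac25\big(\frac L{2\pi}-\frac1\delta\big)$.

Next we add $L$ *taps*. Let $\pi_k$ be the $L$-periodic solution of $\pi_{k+1}=\mu\pi_k+(\mu-a)\mathbf 1[L\mid k]$, and put

$$\psi_k=1+\pi_0-\pi_k-C\big(1-\cos(2\pi k/L)\big).$$

Choose $C$ so large that $\psi_k<0$ unless $L\mid k$, in which case $\psi_k=1$. Tap $l\in\{0,\dots,L-1\}$ is to follow $\psi_{k-l}$. The sequence

$$\psi_{k+1}-\varphi(\psi_k)=\psi_{k+1}-\mu\psi_k+(\mu-a)\psi_k^+$$

is a constant plus a sinusoid. So the first three nodes can supply the input of every tap. The weight matrix is block triangular, and $\varrho=O(1/L)$.

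To make the clock rational, replace its trajectories by nearby rational periodic ones, keeping all signs and the value $1$ of each tap. By (F2), the required $(w,p,r)$ is rational and close to the old one. Round the weights to rationals. The remaining input error at time $l$ is a small rational vector, which we supply through the column of tap $l$. By continuity, $\varrho=O(1/L)$ still holds.

At time $k$, tap $k\bmod L$ has output $1$ and all other taps are negative. By (F2), we can therefore add any rational $L$-periodic drive to a new node, using weights from the taps and a shift of its initial $(p,r)$.

**Step 3: a reversible program.** A counter machine has finitely many states and counters $c_l\in\mathbb N$. Each instruction has a source state and a target state. It tests $c_l=0$, or tests $c_l>0$, or adds $-1$, $0$ or $1$ to a counter. A decrement applies only to a positive counter. The machine is *deterministic* if any two instructions with the same source are opposite tests of one counter. It is *reversible* if the same holds for targets.

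We use the following consequence of Minsky's theorem [15] and Morita's reversible simulation [16]. *For every recursively enumerable $\mathcal E$, some deterministic reversible counter machine, started with counters $(j,0,\dots,0)$, reaches its final state if and only if $j\in\mathcal E$.* We may assume that the final state is not initial and has no outgoing instruction.

Let $X=(q,c,F)$ consist of the indicator vector $q$ of the state, the counters, and one flag $F_\tau$ per instruction, initially zero. One machine step is performed in three phases.

1. Add $1$ to $F_\tau$ if $\tau$ is applicable.
2. If $F_\tau\ge1$, add the effect of $\tau$ to $(q,c)$.
3. Subtract $1$ from $F_\tau$ if the state is the target of $\tau$ and, when $\tau$ is a test, that test holds.

By reversibility, phase 3 clears exactly the flag set in phase 1. If no instruction applies, the flags stay nonpositive and $(q,c)$ never changes again.

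The conditions "state $i$" and "state $i$ and $c_l=0$" have the indicators $\mathbf 1[q_i\ge1]$ and $\mathbf 1[q_i-c_l\ge1]$. Their difference indicates "state $i$ and $c_l>0$". So each phase has the form

$$X\leftarrow X+\sum_gv_g\,\mathbf 1[\ell_g(X)>0],$$

where the sum is over the *gates* $g$ of that phase. Each $v_g$ is an integer vector, and $\ell_g$ is one of $20q_i-10$, $20(q_i-c_l)-10$ and $20F_\tau-10$. Thus $|\ell_g|\ge10$ on integer vectors. We say that $g$ *fires* if $\ell_g(X)>0$. No gate reads a coordinate that is written in its own phase.

Add to phase 1 a *halting gate* with $\ell_g=20q_{\rm final}-10$ and $v_g=0$.

**Step 4: exact gates.** Give each gate two nodes $s^g$ and $\hat s^g$. Starting from the initial configuration $X_0$, define

$$X_{k+1}=X_k+\frac1N\sum_gv_g\big((\hat s^g_k)^+-(s^g_k)^+\big),\tag{12}$$

where the sum is now over all gates. Both nodes of $g$ receive the input $\ell_g(X_{k+1})-\ell_g(X_k)$. It is linear in the outputs, with weights $O(1/N)$.

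Let $\bar s(p)$ solve $\bar s=\varphi(\bar s)+(1-\beta)p$. This function is $1/\delta$-Lipschitz, and

$$\bar s(p)\ge4\ \text{ if }p\ge10,\qquad\bar s(p)\le-\frac4{1-\mu}\ \text{ if }p\le-10.$$

Start both nodes at $p=\ell_g(X_0)$, $r=0$ and $s=\bar s(p)$. For $j\ge1$ the sign of $\ell_g(X_0)$ does not depend on $j$, so this state is affine in $j$. The node $s^g$ then has $p_k=\ell_g(X_k)$ for all $k$.

Divide each clock period into three phases of length $5N$. At time $t\in[0,5N)$ within the phase of $g$, put

$$\omega_t=\frac{(N-|t-3N|)^+}{N(1-\mu)},$$

and put $\omega=0$ in the other phases. By Step 2, we can give $\hat s^g$ the additional periodic drive

$$d_t=\omega_{t+2}-(a+\mu)\omega_{t+1}+a\mu\,\omega_t.$$

The difference $\Delta=\hat s^g-s^g$ starts at zero and obeys

$$\Delta_{t+1}=\varphi(s^g_t+\Delta_t)-\varphi(s^g_t)+d_t.\tag{13}$$

We prove the following by induction over the phases.

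- At each phase boundary, all differences $\Delta$ vanish and $X_k$ agrees with the program.
- All output differences in (12) have absolute value at most $2$. They vanish except for gates that fire in the current phase.

Consider a new phase. Gates of other phases have $d=0$, so their differences remain zero. Let $g$ belong to the current phase, and put $e_k=s^g_k-\bar s(p_k)$ for its first node. By (6),

$$|e_{k+1}|\le\mu|e_k|+|r_k|+(1+1/\delta)|w_k|.$$

By induction, all earlier inputs are $O(1)$. Hence $|r|=O(\delta^{-1})$ and $|e|=O(\delta^{-2})$ when the phase begins, uniformly in $j$ and in time.

During the phase this node has $w=0$, because $g$ reads no coordinate that is being written. So $p$ is constant and $r$ decays by the factor $\nu<\mu$. For $2N\le t<5N$ and small $\delta$, it follows that

$$|e_t|\le O(\delta^{-2}+N/\delta)\,(1-\delta)^{2N-1}\le1.$$

*Suppose that $g$ fires.* Then $s^g_t\ge3$ for $t\ge2N$. The sequence $\Delta_t=\omega_{t+1}-\mu\omega_t$ vanishes outside $[2N,4N)$ and satisfies $\Delta_{t+1}=a\Delta_t+d_t$. Moreover,

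$$|\Delta_t|\le|\omega_{t+1}-\omega_t|+(1-\mu)\omega_t\le2.$$

Both nodes are therefore positive whenever $\Delta_t\ne0$, so this sequence solves (13). The output differences sum to exactly $(1-\mu)\sum_t\omega_t=N$.

*Suppose that $g$ does not fire.* Then $s_t^g\le-3/(1-\mu)$ for $t\ge2N$. The sequence $\Delta_t=\omega_{t+1}-a\omega_t$ vanishes outside $[2N,4N)$, is at most $1/(1-\mu)$, and satisfies $\Delta_{t+1}=\mu\Delta_t+d_t$. Both nodes are negative whenever $\Delta_t\ne0$, so this sequence solves (13). Every output difference is zero.

By (12), this completes the induction.

Call the first node of the halting gate the *halting node*. If $j\notin\mathcal E$, its input is always zero and it stays at $\bar s(-10)<0$. If $j\in\mathcal E$, it becomes positive at some time.

The gates do not feed the clock, and their number is $O(1)$. So the network built so far has $\varrho=O(1/N)<\eta:=\delta/4$. By (F3), we may assume that all its absolute row sums are below $\eta$.

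**Step 5: stopping the clock.** Add a node $s^\circ$ with zero initial state. Its input is $2\eta(s^\circ)^+$ plus the output of the halting node. Add $-\eta'(s^\circ)^+$ to the input of every other node. For $\eta'=0$ we have $\varrho=2\eta<\delta$, so we can fix a rational $\eta'>0$ with $\varrho<\delta$.

If $j\notin\mathcal E$, then $s^\circ\equiv0$ and the clock runs forever. Tap $k\bmod L$ gives the required sign change at time $k$.

If $j\in\mathcal E$, the other nodes are unaffected up to the first time $k_0$ at which the halting node is positive. By (F1), $s^\circ_k>0$ for $k>k_0$, and

$$s^\circ_{k+1}\ge as_k^\circ+2\eta\sum_{l\le k}h_{k-l}s^\circ_l.\tag{14}$$

Let $M_k$ be the largest output among the other nodes. For some constant $C'$, each of these nodes satisfies

$$s_{k+1,i}\le aM_k+\eta\sum_{l\le k}h_{k-l}M_l+C'-\eta'h_0s^\circ_k.\tag{15}$$

For $R>1$ we have $h(R)=\sum_th_tR^{-t}$, which is decreasing and tends to infinity as $R\downarrow1$. Choose $R>1$ with $a+\frac32\eta h(R)=R$. Since $a+\eta h(R)<R$, induction in (15) gives $M_k=O(R^k)$.

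Since $a+2\eta h(R)>R$, there are $R'>R$ and $t_0$ with

$$a+2\eta\sum_{t\le t_0}h_t(R')^{-t}\ge R'.$$

Induction in (14), starting from $t_0+1$ positive terms, gives $s^\circ_k\ge c(R')^k$ for $k>k_0$ and some $c>0$. By (15), all other nodes are eventually negative.

The network has $L+O(1)$ nodes. A final application of (F3) gives $\|W\|\le\delta$. ∎

### d) Proofs of Theorem 1 and Corollary 1

We may assume that $\varepsilon<\frac12$ is rational. For a large integer $\rho$, take the parameters of Lemma 2, apply Lemma 3 with $\delta=c_0/\rho$, and realize the resulting network. This gives $H$, $A$ and solutions $x^*$ that are affine in $j$. Assumption 1 holds because $\|H-I\|<1$. Moreover,

$$\|H\|_F^2\le64m(1+\varepsilon)^2=O(\rho^{3/2}).$$

We now enforce the tuning. The rational number $Q=\rho^2-\|H\|_F^2$ tends to infinity with $\rho$. Put $n'=\lfloor Q\rfloor$. The sphere $\{d\in\mathbb R^{n'}:\|d\|^2=Q\}$ has a rational point by the four-square theorem, so its rational points are dense by stereographic projection. It also contains $\sqrt{Q/n'}\,(1,\dots,1)$. Hence it contains a rational $d$ with all $|d_i-1|\le\varepsilon$.

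Replace $H$ by $H\oplus\operatorname{diag}(d)$, leave the new variables unconstrained, and extend $x^*$ by zeros. The new variables decouple, and now $\|H\|_F=\rho$.

The rows of $A$ are rational and orthonormal. A product of rational Householder reflections maps them to the first $m$ coordinate vectors. The algorithm and the norms are invariant under this orthogonal change of variables. The instances thus take the form (5), and LICQ holds.

For every $\mathcal A$, the solution of (3) is $(x^*,0)$. So the algorithm terminates the first time the stabilization test passes, and performs plain DR iterations until then. By Lemmas 2 and 3, consecutive working sets of the plain iteration always differ if $j\notin\mathcal E$. They are eventually constant if $j\in\mathcal E$. This proves Theorem 1.

For the corollary, take $\mathcal E$ undecidable. All iterates are rational and computable. A computable bound on the terminating runs would therefore decide $\mathcal E$. ∎

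### e) Proof of Theorem 2

We use an auxiliary lemma. Its first step is the monotone-ratio argument for nonlinear power iterations; see, for example, [18].

**Lemma 4.** Let finitely many closed polyhedral cones $C_i$ cover a Euclidean space. Let the map $\Phi$ agree on each $C_i$ with a symmetric positive semidefinite matrix $M_i$. Then every orbit $v_{k+1}=\Phi(v_k)$ is, for large $k$, a finite sum $\sum_l\alpha_l^kv^{(l)}$ with all $\alpha_l>0$.

*Proof.* We use induction on the dimension. The claim is trivial if the orbit reaches zero, so assume that it does not.

Along every line, $\frac12v^\top\Phi(v)$ is piecewise quadratic with a continuous, nondecreasing derivative. So this function is convex with gradient $\Phi$. Its gradient inequality at $v_k$, evaluated at $tv_{k+1}$ with $t>0$, gives

$$2t\|v_{k+1}\|^2\le t^2\,v_{k+1}^\top v_{k+2}+v_k^\top v_{k+1}.\tag{16}$$

Taking $t=\|v_k\|/\|v_{k+1}\|$ and using Cauchy–Schwarz shows that $\|v_{k+1}\|/\|v_k\|$ is nondecreasing. It is bounded, so it has a limit $\alpha>0$.

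Let $u$ be a limit point of $v_k/\|v_k\|$. Then $\|\Phi(u)\|=\alpha$ and $\|\Phi(\Phi(u))\|=\alpha^2$. Applying (16) to the orbit of $u$ with $t=1/\alpha$ gives $u^\top\Phi(u)\ge\alpha$. Hence $\Phi(u)=\alpha u$.

Every $M_i$ with $u\in C_i$ has the eigenvector $u$, and so preserves $u^\perp$. On the tangent cones of these $C_i$ at $u$, intersected with $u^\perp$, these matrices define a map $\Phi'$ of the same type on $u^\perp$. For some $c>0$,

$$\Phi(\tau u+w)=\alpha\tau u+\Phi'(w)\qquad\text{whenever }w\perp u,\ \|w\|\le c\tau.$$

The orbit enters this cone. There, $\|v_{k+1}\|\le\alpha\|v_k\|$ implies $\|\Phi'(w)\|\le\alpha\|w\|$, so the orbit never leaves it. The induction hypothesis for $\Phi'$ completes the proof. ∎

Now let $H$ be symmetric, and suppose that a run does not terminate. Then $z_k\to x^*$. By Lemma 1 the test passes only finitely often, so the tail of the run consists of plain DR iterations.

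On $\mathcal P_{\mathcal A}$, the map $y(z)$ has the linear part $J=\rho Z(Z^\top\tilde HZ)^{-1}Z^\top$, where the columns of $Z$ form a basis of $\ker A_{\mathcal A}$. It satisfies $0\preceq J\preceq\rho\tilde H^{-1}\preceq I$. The matrix $\Lambda=(\rho I+H)^{-1}(\rho I+H/2)$ is symmetric, with $0\prec\Lambda\preceq I$. In the coordinates $v=\Lambda^{-1/2}(z-x^*)$, the update (4) has the linear parts

$$I-\Lambda^{1/2}(I-J)\Lambda^{1/2}\succeq0.$$

Near $x^*$, the polyhedra containing $x^*$ coincide with their tangent cones, so Lemma 4 applies.

Every affine function of $z_k$ is thus eventually a finite sum of geometric sequences with positive ratios. Its sign is therefore eventually constant. Hence each $\mathcal P_{\mathcal A}$ contains either all late iterates or none of them. The warm-started solver then returns a constant working set, and the test passes at all late iterations. This is a contradiction. ∎
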